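# Safe Policy Learning without Smoothness under Multi-Cutoff Regression Discontinuity Designs: Near-Minimax Order-Preserving Reforms under Spectral Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well treatment cutoffs can be learned in a multi-cutoff regression discontinuity (RD) design without continuity, Lipschitz, or overlap conditions. Outcomes are bounded and no group–score cell dominates. A reform preserves the order of the $Q$ cutoffs and moves each to an existing cutoff at most $tQ$ positions away, where $t\le 1/3$. Suppose the $j$th singular value of the group-by-score tables of potential outcomes is at most $a_j$. For every nonincreasing sequence with $a_2\ge1$, we show that the minimax regret from $n$ observations is

$$t\,\min\Big\{1,\ \sum_{j\le 1/t}\min\big(a_j,\ t+(nt)^{-1/2}\big)\Big\}$$

up to powers of $\log n$. One rule attains this rate without knowing the sequence. When the sequence is known, a variant is no worse than the status quo with prescribed probability. With enough data, the regret of small reforms is $o(t)$ if and only if $ja_j\to0$.

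## 1 Introduction

Many programs assign treatment by comparing a score with a cutoff that differs across regions or cohorts. The regression discontinuity (RD) design identifies treatment effects at these cutoffs. A policy maker who wants to move them needs more, because the people whose treatment would change are never observed under the alternative.

Zhang, Ben-Michael and Imai (2026), henceforth ZBI, address this problem by assuming that cross-group differences in mean outcomes satisfy a Lipschitz restriction with known constants. They bound each missing mean and maximize the resulting worst-case welfare. Under overlap and convergence-rate conditions, their policy is asymptotically no worse than the status quo. Their bound on its gap from the oracle policy includes a term proportional to the Lipschitz constants. With $Q$ groups there are $Q(Q-1)$ such constants, and the analysis holds $Q$ fixed.

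We ask how much of this guarantee survives when the smoothness assumptions are removed. Two features of ZBI's formulation make the question meaningful. First, safety refers to welfare summed over all groups, so a reform can be safe even if no single missing mean has an informative bound. Second, the cutoffs are staggered, so what is missing for one group is observed for others. Both features are useful only if the groups have something in common. We measure this by the singular values of the group-by-score tables of potential outcomes.

We focus on order-preserving reforms, one of the restricted classes in ZBI's application, with new cutoffs chosen among the existing ones. Assuming bounded outcomes and that no group–score cell dominates, we obtain three results.

First, we estimate the welfare gain of all such reforms simultaneously, with a finite-sample error bound that holds for arbitrary outcome functions. The estimator has no smoothness or rank parameter. Given an upper bound $a_j$ on the singular values, it yields a policy that is safe with prescribed probability.

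Second, we prove a lower bound that matches up to logarithms, for every nonincreasing sequence $(a_j)$ with $a_2\ge1$. For tables of rank at most $r\ge2$ and reforms of relative size $t\le1/3$, the minimax regret is $\min\{t,\ rt^2+r\sqrt{t/n}\}$ up to logarithms. This holds uniformly in $r$ and $Q$, even with more groups than observations.

Third, we locate the limit of the approach. Keeping the status quo has regret $O(t)$. With enough data this can be improved to $o(t)$ exactly when $a_j=o(1/j)$.

We also treat reforms that need not preserve order. There our bounds match, up to logarithms, for fixed rank.

**Related Work.** Extrapolation in RD designs typically restricts how outcomes vary with the score. Examples are constant cross-group bias (Cattaneo et al., 2021), smoothness across many thresholds (Bertanha, 2020), and bounded departures from such conditions (Sun, 2023). Yata (2021) studies minimax-regret choice between two cutoffs. The safety criterion comes from Ben-Michael et al. (2021) and ZBI. Our model and ZBI's are not nested. Ours permits arbitrarily rough outcomes but needs many cutoffs, whereas theirs is informative with two.

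The missing-data pattern is that of a panel with staggered adoption, where low-rank models are standard (Athey et al., 2021). Sharp guarantees there generally require the observed blocks to reveal the factors, through factor strength, conditioning, or span inclusion (Bai and Ng, 2021; Agarwal et al., 2021; Yan and Wainwright, 2024). Bordino, Berrett and Klopp (2026) give local minimax bounds for linear functionals of low-rank panels. Armstrong, Weidner and Zeleneev (2022) allow weak factors when estimating a regression coefficient. We allow full rank and heterogeneous effects, and we impose no factor strength or span condition. To our knowledge, the minimax rate and the threshold $ja_j\to0$ are new in both literatures.

Several tools are borrowed. Our imputation step is a truncated pseudo-skeleton approximation (Goreinov, Tyrtyshnikov and Zamarashkin, 1997), as in the synthetic nearest neighbors of Agarwal et al. (2021). The closest conceptual precedent is Chen (2023), who obtains model-free guarantees for synthetic control by averaging over hypothetical treatment dates. Here the welfare criterion averages over actual cutoffs. We control that average with the log-determinant argument of online learning (Hazan, Agarwal and Kale, 2007). The lower bound uses moment matching (Lepski, Nemirovski and Spokoiny, 1999) and a second-moment calculation of the kind used for spiked matrices (Perry et al., 2018).

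**Organization of the paper.** Section 2 sets up the problem, and Section 3 introduces the spectral restriction. Section 4 constructs the estimator. Section 5 states the guarantees and lower bounds, and Section 6 concludes. Proofs are in the appendix.

## 2 Problem setup and notation

### 2.1 The design

Each unit has a score $X\in\mathbb R$, a group $G\in\{1,\dots,Q\}$, and potential outcomes $Y(0),Y(1)$. The existing cutoffs are $\tilde c_1<\dots<\tilde c_Q$. Treatment is $W=\mathbb 1(X\ge\tilde c_G)$, and we observe $n\ge3$ independent copies of $(X,G,Y)$ with $Y=Y(W)$.

Let $\mathcal X_k=[\tilde c_k,\tilde c_{k+1})$ for $k<Q$. *Cell* $(g,k)$ is the event $\{G=g,\ X\in\mathcal X_k\}$. Under the status quo it is treated exactly when $k\ge g$.

**Assumption 1 (Bounded outcomes and cells).** $Y(0),Y(1)\in[0,1]$, and every cell has probability at most $B/Q^2$ for a known $B\ge1$.

Cells may be empty, and the score may be discrete.

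### 2.2 The policy class

A reform is a map $\kappa$ from $\{1,\dots,Q\}$ to itself that gives group $g$ the cutoff $\tilde c_{\kappa(g)}$. Its value is $V(\kappa)=\mathbb E[Y(\mathbb 1\{X\ge\tilde c_{\kappa(G)}\})]$. Its gain over the status quo is $\Delta(\kappa)=V(\kappa)-V(\mathrm{id})$. For an integer *reach* $1\le s\le Q/3$, put $t=s/Q$ and

$$\Pi_s^{\rm all}=\{\kappa:\ |\kappa(g)-g|\le s\text{ for all }g\},\qquad \Pi_s=\{\kappa\in\Pi_s^{\rm all}:\ \kappa\text{ is nondecreasing}\}.$$

These reforms reassign at most a share $Bt$ of the population, so $|\Delta(\kappa)|\le Bt$. Rounding arbitrary cutoffs in $[\tilde c_1,\tilde c_Q]$ down to existing ones preserves their order and changes the value by at most $B/Q$.

Throughout, $L=\log(en)$. The letter $C$ denotes constants that depend only on $B$, and $c$ denotes positive absolute constants. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\|\cdot\|_0$ for the number of nonzero entries. The $j$th largest singular value is $\sigma_j(\cdot)$, taken to be zero beyond the rank.

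## 3 Partial identification through spectral restrictions

### 3.1 Policy value decomposition

Define the $Q\times(Q-1)$ outcome tables

$$A_w(g,k)=Q\,\mathbb E[Y(w)\mathbb 1(G=g,\ X\in\mathcal X_k)],\qquad w=0,1.$$

Their entries lie in $[0,B/Q]$ and sum to at most $Q$, so $\|A_w\|_F\le\sqrt B$. The gain is linear in the tables:

$$\Delta(\kappa)=Q^{-1}\langle D_\kappa,\ A_1-A_0\rangle,\qquad D_\kappa(g,k)=\mathbb 1\{k\ge\kappa(g)\}-\mathbb 1\{k\ge g\}.\tag{1}$$

The data identify $A_1$ on $k\ge g$ and $A_0$ on $k<g$. No cell reveals both.

### 3.2 The spectral restriction

An *envelope* is a nonincreasing sequence $a=(a_j)_{j\ge1}$ of nonnegative numbers with $a_2\ge1$. The last condition leaves room for a common outcome curve and one dimension of heterogeneity.

**Assumption 2 (Spectral restriction).** $\sigma_j(A_w)\le a_j$ for all $j$ and $w=0,1$.

Let $\mathcal P(a)$ be the set of distributions satisfying Assumptions 1 and 2. Two examples show its scope.

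*Latent types.* Suppose the law of $(X,Y(0),Y(1))$ in each group is a mixture of the same $r$ unknown laws. Then both tables have rank at most $r$. The mixture weights may be related to the cutoffs in any way, and the outcome curves may be discontinuous.

*Smooth heterogeneity.* Let $X$ be uniform on $[0,1]$ and independent of a uniform $G$, with $\tilde c_g=g/Q$. Suppose each mean outcome is an arbitrary common curve plus a group-specific $\lambda$-Lipschitz curve. Replacing the latter by step functions on $j$ equal intervals gives a table of rank at most $j+1$, with Frobenius error at most $\lambda/j$. Hence $\sigma_{2j+1}(A_w)\le\lambda j^{-3/2}$. The same bound holds if mean outcomes are arbitrary in the score but $\lambda$-Lipschitz in an unobserved group trait in $[0,1]$.

**Remark 1 (Pointwise bounds can be uninformative).** Let all cells have probability $Q^{-2}$, and let the mean outcomes be constants $\mu_1>\mu_0>0$. Changing one unobserved cell mean to any value in $[0,1]$ leaves tables of rank at most two and norm at most one. So for every envelope, the sharp bound on each missing mean is $[0,1]$. A criterion that adds pointwise lower bounds, as ZBI's does under their restriction, would keep the status quo. We show in Section 5 that a safe improvement can nevertheless be learned.

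## 4 Learning policies from data

Individual cells may contain no observations. We therefore write a reform as a union of squares of cells, as large as possible, and estimate each square at its own resolution.

### 4.1 A multiscale decomposition

Let $\bar Q$ and $\bar s$ be the smallest powers of two that are at least $Q$ and $s$. Put $K=\bar Q/\bar s$, so that $1/(2t)<K<2/t$. Pad the tables with empty cells to size $\bar Q\times\bar Q$, and set $\kappa(g)=g$ for $g>Q$.

Cut $\{1,\dots,\bar Q\}$ into $K$ consecutive blocks of length $\bar s$. *Window* $i$ is the union of blocks $i$ and $i+1$, and window $K$ is block $K$ alone.

At *level* $\ell=0,\dots,\log_2\bar s$, divide the table into $N\times N$ equal squares, where $N=2^\ell K$. Each square has probability at most $4B/N^2$. Let $A_{w\ell}$ be the $N\times N$ matrix with entries $N\,\mathbb E[Y(w)\mathbb 1(\text{square})]$. Summing rows and columns in equal groups is, after scaling, an orthogonal compression, so

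$$\sigma_j(A_{w\ell})\le(\bar Q/Q)\,\sigma_j(A_w)\le2\sigma_j(A_w).\tag{2}$$

For a given level and window, let $I\subset\{1,\dots,N\}$ be the indices in the window. Let $I^-$ and $I^+$ be those before and after it.

Call a square *active* if $D_\kappa$ is constant and nonzero on it, and either $\ell=0$ or $D_\kappa$ is not constant on its parent square. The active squares partition the support of $D_\kappa$. The row block and column block of an active square are equal or adjacent, and we assign the square to the window indexed by the smaller of the two.

Let $D_{\ell i}$ be the $I\times I$ matrix that records the sign of $D_\kappa$ on the level-$\ell$ active squares assigned to window $i$, and is zero elsewhere. Then $\Delta(\kappa)=\sum_{\ell,i}\Delta_{\ell i}(\kappa)$, where

$$\Delta_{\ell i}(\kappa)=N^{-1}\big\langle D_{\ell i},\ (A_{1\ell}-A_{0\ell})[I,I]\big\rangle,\qquad|\Delta_{\ell i}(\kappa)|\le4B\|D_{\ell i}\|_0/N^2.\tag{3}$$

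### 4.2 Estimating the gain

Form three disjoint folds of size $n_0=\lfloor n/3\rfloor$. At level $\ell$, let $\hat A^{(f)}$ be the $N\times N$ matrix whose entries are $N/n_0$ times the sum of the fold-$f$ outcomes in each square. It is unbiased for $A_{1\ell}$ above the diagonal and for $A_{0\ell}$ below it. Set

$$z=t+\frac{L}{\sqrt{nt}},\qquad\zeta=3z+20L\sqrt{BN/n}.\tag{4}$$

Let $T$ be the pseudo-inverse of $\hat A^{(1)}[I^-,I^+]$ after discarding singular values at most $2\zeta$. We estimate $A_{1\ell}[I,I]$ by

$$\tilde A_1=\hat A^{(2)}[I,I^+]\;T\;\hat A^{(3)}[I^-,I],\tag{5}$$

which is zero if $I^-$ or $I^+$ is empty. All three blocks contain only treated units. Exchanging $I^-$ and $I^+$ gives an estimate $\tilde A_0$ of $A_{0\ell}[I,I]$ from untreated units.

Let $\hat\Delta_{\ell i}(\kappa)$ be $N^{-1}\langle D_{\ell i},\tilde A_1-\tilde A_0\rangle$, clipped to the range in (3). The estimated gain and the learned reform are

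$$\hat\Delta_s(\kappa)=\sum_{\ell,i}\hat\Delta_{\ell i}(\kappa),\qquad\hat\kappa\in\operatorname*{argmax}_{\kappa\in\Pi_s}\hat\Delta_s(\kappa).\tag{6}$$

Neither depends on the envelope.

## 5 Theoretical guarantees

### 5.1 Uniform estimation error

Our first result does not use Assumption 2. Write $\sigma_j=\max_w\sigma_j(A_w)$ and

$$d=1+\sum_{j\le1/t}\log(1+\sigma_j/z),\qquad\Psi=\min(1,zd).\tag{7}$$

**Theorem 1 (Uniform estimation error).** Under Assumption 1,

$$\mathbb E\max_{\kappa\in\Pi_s}|\hat\Delta_s(\kappa)-\Delta(\kappa)|\le C\,t\,\Psi\log(e/\Psi).$$

The quantity $d$ is an effective rank. Imputation can fail in a window whose rows or columns are unlike those used to predict them. Each such window increases a log-determinant whose total growth is $O(d)$. So only $O(d)$ windows fail, and each affects a share $O(t^2)$ of the population.

### 5.2 Performance relative to the baseline policy

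To certify safety, fix an envelope $a$, a level $\alpha\in(0,1)$, and a set $\mathcal S$ of candidate reaches. Let $J$ be the smallest odd integer at least $8\log(|\mathcal S|/\alpha)$, and suppose $n\ge3J$. Form $J$ disjoint batches of size $\lfloor n/J\rfloor$, and let $\hat\Delta^{\rm med}_s(\kappa)$ be the median of the batch estimates.

Let $\varepsilon_s$ be the bound in Theorem 1, evaluated at sample size $\lfloor n/J\rfloor$ and $\sigma_j=\min(a_j,\sqrt B)$. Maximize $\hat\Delta^{\rm med}_s(\kappa)-4\varepsilon_s$ over $s\in\mathcal S$ and $\kappa\in\Pi_s$. Let $\hat\kappa_{\rm safe}$ be a maximizing reform if the maximum is positive, and the status quo otherwise.

**Theorem 2 (Finite-sample safety).** For every $P\in\mathcal P(a)$, with probability at least $1-\alpha$,

$$\Delta(\hat\kappa_{\rm safe})\ge\max\Big\{0,\ \max_{s\in\mathcal S}\max_{\kappa\in\Pi_s}\big[\Delta(\kappa)-8\varepsilon_s\big]\Big\}.$$

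### 5.3 Performance relative to the oracle policy

For a policy class $\Pi$, the minimax regret is

$$\mathfrak R(\Pi)=\inf_{\check\kappa}\sup_{P\in\mathcal P(a)}\mathbb E_P\Big[\max_{\kappa\in\Pi}V(\kappa)-V(\check\kappa)\Big].$$

The infimum is over all possibly randomized rules with values in $\Pi$, safe or not. Define

$$\Phi(t,u)=\min\Big\{1,\ \sum_{j\le1/t}\min(a_j,u)\Big\}.$$

**Theorem 3 (Minimax optimality gap).** For every envelope, $n\ge3$, and $1\le s\le Q/3$,

$$\frac cL\;t\,\Phi\big(t,\ t+(nt)^{-1/2}\big)\ \le\ \mathfrak R(\Pi_s)\ \le\ CL^3\,t\,\Phi\big(t,\ t+(nt)^{-1/2}\big).$$

The rule (6) attains the upper bound. In addition, $\mathfrak R(\Pi_s)\ge t\,\Phi(t,t)/48$ for every $n$. Both lower bounds also hold for $\Pi_s^{\rm all}$.

With $\mathcal S=\{s\}$, the same calculation gives $\varepsilon_s\le C\sqrt J\,L^3\,t\,\Phi(t,t+(nt)^{-1/2})$. Safety therefore costs only logarithmic factors.

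Writing $u=\min\{1,\ t+(nt)^{-1/2}\}$, the theorem gives the following rates.

| Envelope | Minimax regret, up to logarithms |
|---|---|
| Rank at most $r$, with $r\ge2$ | $\min\{t,\ rt^2+r\sqrt{t/n}\}$ |
| $a_j\asymp j^{-\beta}$, with $\beta>1$ | $t\,u^{1-1/\beta}$ |
| $a_j\gtrsim1/j$ | $t$ |

The smallest value of $u$ over all reaches is of order $Q^{-1}+n^{-1/3}$. With fixed rank and $Q\gtrsim n^{1/3}$, the regret relative to the size of the reform can thus be $n^{-1/3}$ up to logarithms. This is the usual rate for an RD effect under Lipschitz smoothness, obtained here without continuity.

**Corollary 1 (Exact threshold).** Fix an envelope. Then $\mathfrak R(\Pi_s)/t\to0$ along every sequence $(n,Q,s)$ with $t\to0$ and $nt^3\ge L^2$ if and only if $ja_j\to0$.

The threshold has a simple reading. The assignment table $Q^{-1}\mathbb 1(k\ge g)$ itself has singular values of order $1/j$. Under a spectral restriction alone, learning is possible exactly when the envelope decays faster than this.

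Return to Remark 1. Lowering every cutoff by $s$ positions, as far as the grid allows, gains at least $(\mu_1-\mu_0)t/2$. If $ja_j\to0$, the proof of Corollary 1 shows that $\varepsilon_s/t$ is arbitrarily small for small $t$ and large $n$. Theorem 2 then delivers a strictly positive gain with probability $1-\alpha$, although every pointwise bound is trivial.

### 5.4 Reforms that need not preserve order

**Theorem 4 (Group-specific reforms).** Under the conditions of Theorem 3,

$$c\,t\min\big\{1,\ t+\sqrt{Q/n}\big\}\ \le\ \mathfrak R(\Pi_s^{\rm all})\ \le\ CL^3\,t\,\Phi\big(t,\ t+\sqrt{Q/n}\big).$$

For fixed rank these bounds match up to logarithms. In that case, dropping the order restriction multiplies the sampling term by $\sqrt s$.

## 6 Concluding remarks

With many cutoffs, safe policy learning does not require smoothness in the score. For order-preserving reforms on the grid of existing cutoffs, we determined up to logarithms what any spectral envelope can deliver.

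Several questions remain. First, the constants are large, and the theory does not promise a useful certificate with the 23 groups in ZBI's application. Second, we have not closed the logarithmic gap in Theorem 3, or the gap in Theorem 4 for general envelopes. Third, the rule (6) adapts to the spectrum, but our safety certificate still needs an envelope. Like a Lipschitz constant, the envelope restricts unobserved outcomes and should be varied in a sensitivity analysis.

# Supplementary Appendix

## A Proofs and derivations

We use Weyl's inequality for singular values and the following standard results.

- **Matrix Bernstein** (Tropp, 2012, Theorem 1.6). Let $Z_i$ be independent centered $p\times q$ matrices with $\|Z_i\|\le b$. Suppose $\sum\mathbb EZ_iZ_i^\top$ and $\sum\mathbb EZ_i^\top Z_i$ have norm at most $v$. Then $\Pr(\|\sum Z_i\|\ge x)\le(p+q)\exp\{-x^2/(2v+2bx/3)\}$.
- **Ky Fan.** For orthonormal families $(x_i)$ and $(y_i)$ of size at most $K$, $\sum_ix_i^\top Ry_i\le\sum_{j\le K}\sigma_j(R)$ and $\sum_i\|Ry_i\|^2\le\sum_{j\le K}\sigma_j(R)^2$.
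- **Hypercontractivity** (O'Donnell, 2014, Theorem 9.21). A polynomial $Z$ of degree two in independent random signs satisfies $(\mathbb E|Z|^k)^{1/k}\le(k-1)(\mathbb EZ^2)^{1/2}$ for $k\ge2$.
- **Random sign matrices** (Vershynin, 2018, Theorem 4.4.5). There is an absolute $C_1\ge4$ such that a $p\times q$ matrix $\Xi$ of independent random signs satisfies $\|\Xi\|^2\le C_1\max(p,q)$ with probability at least $15/16$.

### A.1 Lemmas for the upper bounds

**Lemma A.1 (Few active squares).** If $\kappa\in\Pi_s$, then $\|D_{\ell i}\|_0\le16\cdot2^\ell$.

*Proof.* For $\ell=0$, a window contains at most four squares. For $\ell\ge1$, the parent of an active square is a square on which one of the two indicators in (1) is not constant.

Each indicator is nonincreasing in $g$ and nondecreasing in $k$. If it equals one somewhere on the square in position $(p,q)$, it equals one everywhere on the squares $(p-j,q+j)$ with $j\ge1$. It is therefore nonconstant on at most one square of each antidiagonal.

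The parents in a window form an array of size at most $2^\ell\times2^\ell$, which has fewer than $2^{\ell+1}$ antidiagonals. There are two indicators and four children per parent. ∎

**Lemma A.2 (Imputation error over windows).** Fix a level with $N\le n$, an arm $w$, and any $z>0$. Let $\zeta=3z+20L\sqrt{BN/n}$, $A=A_{w\ell}$, and $d'=1+\sum_{j\le K}\log(1+\sigma_j(A)/z)$. There is a set of *bad* windows, determined by the first fold, with expected size at most $Cd'$. In every other window $i$, the error $\tilde A_w-A[I,I]$ can be written as $E_i+F_i$, where

$$\mathbb E\sum_{i\text{ good}}\|E_i\|_F\le C\zeta d',\qquad\sum_{i\text{ good}}\|F_i\|\le Czd'.$$

*Proof.* Take $w=1$; the other case follows by transposition. We use repeatedly that $\min(x,1)\le\log_2(1+x)$ for $x\ge0$.

*Step 1: splitting the spectrum.* Let $r$ be the number of singular values of $A$ above $z$. If $r>K$, then $K\le Cd'$ and we declare all windows bad. Otherwise $r\le Cd'$.

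Write $A=S+R$, where $S=\mathsf U\Sigma\mathsf V^\top$ collects the leading $r$ terms of the singular value decomposition. Then $\sigma_j(R)\le\min\{\sigma_j(A),z\}$. Put $\rho_i=\max\{\|R[I,I^+]\|,\|R[I^-,I]\|\}$.

Windows of the same parity are disjoint, so unit vectors supported on them are orthonormal. Applying Ky Fan's inequalities to the leading singular vectors of the blocks, separately for each parity, gives

$$\sum_i\|R[I,I]\|\le2\sum_{j\le K}\sigma_j(R)\le Czd',\qquad\sum_i\rho_i^2\le4\sum_{j\le K}\sigma_j(R)^2\le Cz^2d'.\tag{A.1}$$

*Step 2: leverage.* Let $\mathsf U_I$ denote the rows of $\mathsf U$ indexed by $I$. Define

$$\bar{\mathsf U}=\begin{pmatrix}\mathsf U_{I^-}\\z\Sigma^{-1}\end{pmatrix},\qquad\bar{\mathsf V}=\begin{pmatrix}\mathsf V_{I^+}\\z\Sigma^{-1}\end{pmatrix},$$

$$\Lambda=\mathsf U_I(\bar{\mathsf U}^\top\bar{\mathsf U})^{-1}\bar{\mathsf U}^\top,\qquad\Lambda'=\mathsf V_I(\bar{\mathsf V}^\top\bar{\mathsf V})^{-1}\bar{\mathsf V}^\top.$$

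Then $\Lambda\bar{\mathsf U}=\mathsf U_I$ and $\Lambda'\bar{\mathsf V}=\mathsf V_I$. Put $\eta_i=\|\Lambda\|_F^2+\|\Lambda'\|_F^2$, with $\eta_i=0$ if $r=0$.

Let $\Omega_i=\bar{\mathsf U}^\top\bar{\mathsf U}$. Since $\|\Lambda\|_F^2=\operatorname{tr}(\mathsf U_I\Omega_i^{-1}\mathsf U_I^\top)$,

$$\log(1+\|\Lambda\|_F^2)\le\log\det(\Omega_i+\mathsf U_I^\top\mathsf U_I)-\log\det\Omega_i.$$

We have $\Omega_i+\mathsf U_I^\top\mathsf U_I=\Omega_{i+2}$ whenever $i+2\le K$. All these matrices lie between $z^2\Sigma^{-2}$ and $z^2\Sigma^{-2}+\mathrm{Id}$ in the semidefinite order. The sum over each parity therefore telescopes to at most

$$\sum_{j\le r}\log\big(1+\sigma_j(A)^2/z^2\big)\le2d'.$$

The same argument in reverse order applies to $\Lambda'$. Hence

$$\sum_i\min(\eta_i,1)\le Cd'.\tag{A.2}$$

*Step 3: sampling noise.* Recall that each square has probability at most $4B/N^2$, and note that $n_0\ge n/5$. The matrix $(\hat A^{(1)}-A)[I^-,I^+]$ satisfies the conditions of the Bernstein inequality with $b=10N/n\le10\sqrt{BN/n}$ and $v=20BN/n$. Its norm therefore exceeds $20L\sqrt{BN/n}$ with probability at most $Ne^{-2L}\le1/n$.

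Call window $i$ bad if this happens or if $\eta_i>1$. By (A.2) and $K\le n$, the expected number of bad windows is at most $Cd'$.

Let $\xi_2=(\hat A^{(2)}-A)[I,I^+]$ and $\xi_3=(\hat A^{(3)}-A)[I^-,I]$. For a fixed matrix $\Gamma$, bounding variances by second moments and using $|I|\le2N/K$ gives

$$\mathbb E\|\xi_2\Gamma\|_F^2\le\frac{4B|I|}{n_0}\|\Gamma\|_F^2\le\frac{\zeta^2}K\|\Gamma\|_F^2.\tag{A.3}$$

The same bound holds for $\Gamma\xi_3$.

*Step 4: the truncated inverse.* Condition on the first fold and fix a good window. Let

$$H=\bar{\mathsf U}\Sigma\bar{\mathsf V}^\top=\begin{pmatrix}S[I^-,I^+]&z\mathsf U_{I^-}\\z\mathsf V_{I^+}^\top&z^2\Sigma^{-1}\end{pmatrix}.$$

Pad $\hat A^{(1)}[I^-,I^+]$ with zeros to a matrix $\hat H$ of the same size. Its truncated pseudo-inverse $\bar T$ is $T$ padded with zeros.

The difference $Z=\hat H-H$ consists of the sampling noise, a block of $R$, the two off-diagonal blocks, and the corner block. Thus $\|Z\|\le20L\sqrt{BN/n}+z+z+z=\zeta$.

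Because $H$ has rank at most $r$, Weyl's inequality shows that $T$ has rank at most $r$. So

$$\|T\|\le1/(2\zeta),\qquad\|T\|_F\le\sqrt r/(2\zeta).\tag{A.4}$$

The matrices $\hat H\bar T$ and $\bar T\hat H$ are orthogonal projections, so $\|H\bar T\|$ and $\|\bar TH\|$ are at most $3/2$. Moreover,

$$H\bar TH-H=(\hat H\bar T\hat H-\hat H)-Z\bar T\hat H-\hat H\bar TZ+Z\bar TZ+Z$$

has norm at most $2\zeta+\zeta+\zeta+\zeta/2+\zeta\le6\zeta$.

By Step 2, $S[I,I]=\Lambda H\Lambda'^\top$. The first block of columns of $\Lambda H$ is $S[I,I^+]$, and the first block of rows of $H\Lambda'^\top$ is $S[I^-,I]$. Since $\bar T$ vanishes on the added coordinates,

$$\big\|S[I,I^+]\,T\,S[I^-,I]-S[I,I]\big\|_F\le6\zeta\eta_i,\qquad\|S[I,I^+]T\|_F,\ \|TS[I^-,I]\|_F\le\tfrac32\sqrt{\eta_i}.\tag{A.5}$$

*Step 5: summing the errors.* The estimate (5) is

$$\big(S[I,I^+]+R[I,I^+]+\xi_2\big)\,T\,\big(S[I^-,I]+R[I^-,I]+\xi_3\big).$$

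Set $F_i=R[I,I^+]\,T\,R[I^-,I]-R[I,I]$. Then $\|F_i\|\le\rho_i^2/(2\zeta)+\|R[I,I]\|$. By (A.1) and $\zeta\ge z$, these norms sum to at most $Czd'$.

Let $E_i$ be the rest of the error. Expand the product and use (A.3)–(A.5) with the independence of the folds. Conditionally on the first fold,

$$\begin{aligned}\mathbb E\|E_i\|_F&\le6\zeta\eta_i+3\Big(\rho_i+\frac\zeta{\sqrt K}\Big)\sqrt{\eta_i}+\rho_i\sqrt{\frac rK}+\frac{\zeta\sqrt r}{2K}\\&\le C\Big(\zeta\eta_i+\frac{\rho_i^2}\zeta+\frac{\zeta(r+1)}K\Big).\end{aligned}$$

Good windows have $\eta_i\le1$. By (A.1), (A.2) and $r\le Cd'$, the sum over them is at most $C\zeta d'$. ∎

### A.2 Proof of Theorem 1

Let $e_\ell=\mathbb E\max_{\kappa\in\Pi_s}\sum_i|\hat\Delta_{\ell i}(\kappa)-\Delta_{\ell i}(\kappa)|$. By clipping and Lemma A.1, each window contributes at most $C2^{-\ell}t^2$. Thus $e_\ell\le Ct2^{-\ell}$.

Suppose $N\le n$, and apply Lemma A.2 to both arms. By (2) and $K<4\lfloor1/t\rfloor$, we have $d'\le Cd$. Windows that are bad for either arm contribute at most $Cdt^2\le Ctzd$ in expectation.

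In the other windows, clipping does not increase the error. For each arm, Lemma A.1 gives, simultaneously for all $\kappa\in\Pi_s$,

$$|\langle D_{\ell i},E_i+F_i\rangle|\le4\cdot2^{\ell/2}\|E_i\|_F+16\cdot2^\ell\|F_i\|.$$

Since $N<2^{\ell+1}/t$, (4) gives $\zeta\le C2^{\ell/2}z$. These windows therefore contribute at most $CN^{-1}2^\ell zd\le Ctzd$.

Suppose instead that $N>n$. Then $2^{-\ell}=K/N<2/(nt)\le2z^2$, and so $2^{-\ell}\le2\min(1,z)\le2\Psi$.

In both cases $e_\ell\le Ct\min(\Psi,2^{-\ell})$. Summing over $\ell\ge0$ gives $Ct\Psi\log(e/\Psi)$. ∎

### A.3 Proof of Theorem 2

The bound in Theorem 1 is nondecreasing in each $\sigma_j$. By Markov's inequality, each batch has uniform error at most $4\varepsilon_s$ with probability at least $3/4$. By Hoeffding's inequality, a majority of batches do so with probability at least $1-e^{-J/8}$.

With probability at least $1-\alpha$, therefore, $|\hat\Delta_s^{\rm med}(\kappa)-\Delta(\kappa)|\le4\varepsilon_s$ for all $s\in\mathcal S$ and $\kappa\in\Pi_s$. On this event the maximized criterion lies between $\Delta(\kappa)-8\varepsilon_s$ and $\Delta(\kappa)$ at every candidate, and the claim follows. ∎

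### A.4 Definitions and lemmas for the lower bounds

In the *uniform design*, $G$ is uniform and independent of $X$. The score has mass $1/Q$ on each $\mathcal X_k$ and on $[\tilde c_Q,\infty)$. Every cell then has probability $Q^{-2}$.

Let $K_0=\lfloor1/(3t)\rfloor\ge1/(6t)$. Cut the indices into consecutive blocks of length $s$. For $i\le K_0$, let $\mathcal K_i$ be block $3i-2$ of the columns and $\mathcal G_i$ be block $3i-1$ of the rows.

For a $K_0\times K_0$ matrix $M$ with entries in $[-1/2,1/2]$, let $P_M$ have the uniform design and Bernoulli outcomes. The mean of $Y(0)$ is $1/2$. The mean of $Y(1)$ is $1/2+M_{ij}$ on $\mathcal G_i\times\mathcal K_j$ and $1/2$ elsewhere.

**Lemma A.3 (Reduction to a hidden diagonal).**

1. The law of the data depends only on the entries $M_{ij}$ with $i<j$.
2. For $\kappa\in\Pi_s^{\rm all}$, $\Delta(\kappa)=\sum_iM_{ii}\omega_i(\kappa)$. The weights do not depend on $M$ and satisfy $0\le\omega_i(\kappa)\le\bar\omega:=s(s+1)/(2Q^2)$. They all equal $\bar\omega$ for the reform $\kappa(g)=\max(1,g-s)$, which belongs to $\Pi_s$.
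3. If $t\sigma_j(M)\le a_{j+1}$ for all $j$, then $P_M\in\mathcal P(a)$.

*Proof.* The rectangle $\mathcal G_i\times\mathcal K_j$ is treated if $i<j$ and untreated otherwise, which proves (1).

If $i\ne j$, its cells have $|g-k|>s$, so the reform does not touch them. If $i=j$, exactly $s(s+1)/2$ of its cells have $g-k\le s$. This proves (2).

Finally, $A_0$ has rank one, $A_1-A_0$ has singular values $t\sigma_j(M)$, and both tables have norm at most one. Weyl's inequality proves (3). ∎

**Lemma A.4 (Matching all low moments but the first).** For each integer $p\ge2$, there are probability laws $\mu_+,\mu_-$ on $[-1,1]$ with means $\pm1/p$ and equal moments of orders $2,\dots,p$.

*Proof.* Bernstein's inequality for polynomials gives $|f'(0)|\le p\max_{[-1,1]}|f|$ for $f$ of degree at most $p$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ of total mass $|\nu|\le1$ with $\int f\,d\nu=f'(0)/p$ for all such $f$.

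Let $\mu_+$ be the positive part of $\nu$, plus the reflection of its negative part, plus the remaining mass at zero. Its odd moments are those of $\nu$. So its mean is $1/p$ and its other odd moments up to order $p$ vanish. Let $\mu_-$ be its reflection. ∎

**Lemma A.5 (Hiding one factor).** Let $M^0$ have entries in $[-1/4,1/4]$. Let $0\le b\le\bar b\le\frac14\min\{1,(nt)^{-1/2}\}$ with $\bar b>0$. Let $\mu_\pm$ be laws on $[-1,1]$ with equal moments of orders $2,\dots,p$. Take $M=M^0+b\theta\xi\xi^\top$, where $\theta\sim\mu_\pm$ and $\xi$ is an independent vector of independent random signs. The two resulting mixture laws of the sample are within total variation distance $2^{-p}b/\bar b$.

*Proof.* Put $q_{ij}=1/2+M^0_{ij}$. Relative to $P_{M^0}$, one observation has likelihood ratio

$$1+b\theta\xi_i\xi_j\frac{Y-q_{ij}}{q_{ij}(1-q_{ij})}$$

on $\mathcal G_i\times\mathcal K_j$ with $i<j$, and ratio one elsewhere. For two parameter values $(\theta,\xi)$ and $(\theta',\xi')$, the inner product of the $n$-sample ratios is $(1+b^2\theta\theta'Z)^n$, where

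$$Z=\sum_{i<j}\frac{t^2}{q_{ij}(1-q_{ij})}(\xi_i\xi_i')(\xi_j\xi_j').$$

For independent $\xi,\xi'$, we have $\mathbb EZ=0$ and $(\mathbb EZ^2)^{1/2}\le(16/3)t^2K_0/\sqrt2\le4t/3$.

The squared $L^2$ distance between the two mixture likelihood ratios is

$$\sum_{k=0}^n\binom nk b^{2k}\Big(\int\theta^k\,d(\mu_+-\mu_-)\Big)^2\,\mathbb EZ^k.$$

The term $k=1$ vanishes because $\mathbb EZ=0$. The other terms with $k\le p$ vanish because the moments agree.

By hypercontractivity and $\binom nk\le(en/k)^k$, each remaining term is at most $4x^k$, where $x=4ntb^2\le(b/\bar b)^2/4$. The sum is at most $(16/3)x^{p+1}$. The total variation distance is at most half its square root, and hence at most $2^{-p}b/\bar b$. ∎

### A.5 Proof of Theorem 3

*Upper bound.* The regret of (6) is at most twice the uniform error in Theorem 1. Put $u=t+(nt)^{-1/2}$, so that $n^{-1/3}\le z\le Lu$. Since $\sigma_j\le\sqrt B$,

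$$z\log(1+\sigma_j/z)\le\min(\sigma_j,z)\log(e+\sigma_j/z)\le CL^2\min(a_j,u).$$

Also $\Phi(t,u)\ge\min(1,u)$, because $a_1\ge1$. Hence $\Psi\le CL^2\Phi(t,u)$. Finally, $\Psi\ge n^{-1/3}$ gives $\log(e/\Psi)\le L$.

For the lower bounds, we let the rule take values in $\Pi_s^{\rm all}$. We compare it only with the status quo and the reform in Lemma A.3(2). The bounds then apply to both classes.

*Lower bound from nonidentification.* Let $M$ be diagonal with $M_{ii}=\min(a_{i+1},t)/(2t)$. By Lemma A.3, $P_M$ and $P_{-M}$ belong to $\mathcal P(a)$ and generate the same data. The gain of any reform under one is minus its gain under the other. The two expected regrets therefore add up to at least

$$\bar\omega\sum_iM_{ii}\ \ge\ \frac t4\sum_{i\le K_0}\min(a_{i+1},t)\ \ge\ \frac t8\sum_{j\le K_0+1}\min(a_j,t)\ \ge\ \frac t{24}\Phi(t,t).$$

The second inequality uses $a_1\ge a_2\ge t$. The third uses monotonicity and $3(K_0+1)>1/t$. The larger regret is thus at least $t\Phi(t,t)/48$.

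*Lower bound from weak factors.* Let $v=\min\{1,(nt)^{-1/2}\}$. Let $m$ be the largest integer at most $1/t$ with $\sum_{j\le m}\min(a_{j+1},v)\le1$, and note that $m\ge1$. Put

$$b_j=\min(a_{j+1},v)/C_1,\qquad\beta=\sum_{j\le m}b_j,\qquad h=\beta/b_1,\qquad p=\lceil\log_2(4h)\rceil.$$

If $m<\lfloor1/t\rfloor$, the sum defining $m$ exceeds $1/2$, because its terms are nonincreasing. Otherwise it is at least $\frac12\sum_{j\le1/t}\min(a_j,v)$. Therefore

$$\Phi(t,v)/(2C_1)\le\beta\le1/4.$$

Also $b_1=v/C_1$, so $1\le h\le1/v\le\sqrt n$, and $p$ is at most an absolute multiple of $L$.

First suppose $h\ge64p^2$. Let $\Xi$ be a $K_0\times m$ matrix of independent random signs. Independently, draw $\theta_1,\dots,\theta_m$ i.i.d. from the law $\mu_\pm$ of Lemma A.4. Define two priors by

$$M=\Xi\operatorname{diag}(b_1\theta_1,\dots,b_m\theta_m)\,\Xi^\top.$$

Every diagonal entry of $M$ equals $\Theta=\sum_jb_j\theta_j$. The priors have three properties.

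First, $t\sigma_j(M)\le t\|\Xi\|^2b_j\le a_{j+1}$ for all $j\le m$ with probability at least $15/16$, since $K_0,m\le1/t$. The remaining singular values vanish, so on this event $P_M\in\mathcal P(a)$.

Second, $\Theta$ has mean $\pm\beta/p$ and variance at most $b_1\beta$. By Chebyshev's inequality, $\pm\Theta\ge\delta:=\beta/(2p)$ with probability at least $1-4p^2/h\ge15/16$.

Third, the two mixture laws of the sample are within total variation distance $1/4$. To see this, change the law of one $\theta_j$ at a time and condition on all the other factors. Their sum has entries bounded by $\beta\le1/4$, so Lemma A.5 applies with $\bar b=b_1$. Summing over $j$ gives $2^{-p}h\le1/4$.

For any rule $\check\kappa$, put $\phi=\sum_i\omega_i(\check\kappa)/(K_0\bar\omega)\in[0,1]$. Its regret is at least $K_0\bar\omega\delta(1-\phi)$ when $\Theta\ge\delta$, and at least $K_0\bar\omega\delta\phi$ when $\Theta\le-\delta$. Discard the exceptional events, which have probability at most $1/8$ under each prior. Twice the worst-case expected regret is then at least

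$$K_0\bar\omega\delta\big\{\mathbb E_+(1-\phi)+\mathbb E_-\phi-\tfrac14\big\}\ \ge\ \tfrac12K_0\bar\omega\delta\ \ge\ t\delta/24.$$

Now suppose $h<64p^2$. Then $h$ is bounded by an absolute constant. Use only the first factor, with $\theta_1=\pm1$. These two point masses have the same second moment, so Lemma A.5 with $p=2$ again gives distance at most $1/4$. The argument above applies with $\delta=b_1\ge c\beta$.

In both cases the regret is at least $ct\Phi(t,v)/L$. Since $\Phi(t,v)=\Phi(t,(nt)^{-1/2})$ and $\Phi$ is subadditive in its second argument, the two lower bounds together prove the theorem. ∎

### A.6 Proof of Corollary 1

Suppose $ja_j\to0$. Along the stated sequences $t\le z\le2t$, so

$$\Psi\le2t+2t\sum_{j\le1/t}\log(1+a_j/t).$$

Fix $\epsilon>0$ and choose $j_0$ with $a_j\le\epsilon/j$ for $j>j_0$. The terms with $j\le j_0$ contribute $O(t\log(1/t))$. The others contribute at most $2\int_0^1\log(1+\epsilon/x)\,dx$, which tends to zero with $\epsilon$. Thus $\Psi\to0$ uniformly over $\mathcal P(a)$, and Theorem 1 applies.

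Conversely, suppose $ja_j\ge\epsilon>0$ for infinitely many $j$. For such $j\ge3$, take $Q=js$. Then $t=1/j$ and $\Phi(t,t)\ge\min(1,\epsilon)$. By Theorem 3, $\mathfrak R(\Pi_s)/t\ge\min(1,\epsilon)/48$ for every $n$. ∎

### A.7 Proof of Theorem 4

*Upper bound.* If $\bar Q>n$, then $\Phi(t,t+\sqrt{Q/n})\ge1/\sqrt2$ and keeping the status quo suffices. Otherwise use only the finest level, $N=\bar Q$, and take $z=t+L\sqrt{Q/n}$ in the definitions of $\zeta$, $d$ and $\Psi$. Then $\zeta\le Cz$.

Assign each cell in the support of $D_\kappa$ to a window as in Section 4.1. Let $D_i$ be the part assigned to window $i$. Estimate and clip its contribution as in Section 4.2.

Put $q=2\bar s$. The matrix $D_i$ has at most $q$ rows and columns, so $\|D_i\|_F\le q$. Each row is a signed indicator of an interval, which splits into at most two dyadic intervals of each length. The pieces of length $2^j$ form a matrix of rank at most $q2^{-j}$ and squared Frobenius norm at most $2q2^j$. Its nuclear norm is at most $\sqrt2q$. Summing over lengths gives $\|D_i\|_*\le CqL$.

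By Lemma A.2, bad windows contribute at most $Ct^2d$ to the expected uniform error. Good windows contribute at most $CN^{-1}(q\zeta d+qLzd)\le CLtzd$. Clipping also bounds the total error by $Ct$. The maximizer of the estimated gain therefore has expected regret at most $CLt\Psi$. Since $z\ge n^{-1/2}$, the calculation in Section A.5 gives $\Psi\le CL^2\Phi(t,t+\sqrt{Q/n})$.

*Lower bound.* Theorem 3 gives the lower bound $t^2/48$. For the other term, use the uniform design and Bernoulli outcomes. Let $Y(0)$ have mean $1/2$, and let $Y(1)$ have mean $1/2+b\xi_g$ in group $g$. Here the $\xi_g$ are independent random signs and $b=\min(1,\sqrt{Q/n})/8$. Both tables have rank one and norm at most one, and

$$\Delta(\kappa)=bQ^{-2}\sum_g\xi_g\{g-\kappa(g)\}.$$

The laws of the sample before and after flipping one sign have Kullback–Leibler divergence at most $(n/Q)(64b^2/3)\le1/3$. By Pinsker's inequality, their total variation distance is below $1/2$. Hence $\mathbb E[\xi_g\{g-\check\kappa(g)\}]\le s/2$ for any rule with values in $\Pi_s^{\rm all}$.

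The regret is a sum of nonnegative group contributions. For each of the at least $Q/3$ groups with $s<g\le Q-s$, the oracle achieves $\xi_g\{g-\kappa(g)\}=s$. The average regret is therefore at least $(Q/3)\,bQ^{-2}s/2=bt/6$. ∎
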